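# Eliciting Events Together with Their Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral manager who knows the distribution of output chooses an answer from an arbitrary list. Each answer divides the outcomes into k events and states their probabilities. We characterize the lists and payment schemes for which his best answers are exactly the correct ones, for every density that is bounded above and away from zero relative to a reference measure. No continuity or differentiability is assumed. A correct statement must exist and vary continuously with the density. Near each answer, the payment must be min_j [A_j(x) + B_j(y)], where A is a proper scoring rule and the minimizing index is the event that occurs. When the probabilities are prescribed, one such formula holds for all answers, so the events are the cells of an optimal transport problem. An example with three events shows that this global conclusion can fail when the probabilities vary.

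## Introduction

A center wants to learn about an uncertain output from a manager who knows its distribution. It can pay him as a function of his answer and of the output eventually observed. Two classical questions have been completely analyzed. In Savage [16], the center names the events and the manager supplies their probabilities. In Thomson [18], who builds on Weitzman [19], the center names a probability and the manager supplies an event having that probability, namely that output falls below a target. Thomson closes his paper by describing the two problems as converse to each other.

They are the extreme cases of one problem. An enterprise may produce several goods, so that an answer must describe regions rather than a target. The reliability asked of a plan may also depend on the plan. In general the manager supplies both the events and their probabilities. Which such questions can he be induced to answer correctly, and by which schemes?

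For continuous real-valued statistics, elicitation is well understood [13, 17]. This theory covers a single target whose probability depends on the target, a case studied in [3]. For vector-valued answers, Frongillo and Kash [10] record the characterization problem as open. The main tool is Osband's first-order condition [14], which requires smoothness. Fissler and Ziegel [9] use it to find the schemes for several quantiles of one variable. Other questions about events have been settled one at a time, often negatively [4, 7, 8].

This paper solves the problem for every question whose answers consist of k complementary events and their probabilities, on any outcome space. Throughout, the manager is risk-neutral, k is fixed, and best answers must coincide with correct ones on the class of densities defined below.

Section I shows that, near each answer, every such scheme is a price system. An answer fixes a price for each event, and each outcome falls in the event that is cheapest for it. The stated probabilities are what a producer with convex costs would supply at these prices. The answer is correct when this market clears.

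Section II shows that prescribed probabilities force a single price system for all answers. The scheme is then the dual objective of a transportation problem. That such objectives produce cells of prescribed mass is classical [2]. The contribution is that nothing else does.

Section III gives the counterexample to a global form and draws consequences for the size of messages, for multiple targets, for plans involving several goods, and for multivariate quantiles.

## I. Characterization of the elicitation schemes

Outcomes y lie in a probability space (Y, λ). Sets and functions on Y are measurable, and relations between them hold almost everywhere. Two sets *overlap* if their intersection is not null.

The manager's density belongs to the class ℱ of probability densities f with respect to λ for which f and 1/f are essentially bounded. We write f(E) = ∫_E f dλ and q_C = 1_C/λ(C). On ℝ^k, |·| is the maximum norm, also used for the associated matrix norm. The unit vectors are e_j, and **1** = (1, …, 1).

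Fix k ≥ 2. A *statement* consists of a partition of Y into non-null *cells* E_1, …, E_k and of positive probabilities r_1, …, r_k summing to one. The order of the pairs (E_j, r_j) is immaterial. The distance between two statements is the minimum, over numberings, of

Σ_j [ λ(E_j △ E′_j) + |r_j − r′_j| ].

A *question* is a set X of *answers*, each carrying a statement (E_j(x), r_j(x)). Neighborhoods in X refer to the distance between statements. The answer x is *correct* for f if f(E_j(x)) = r_j(x) for all j.

A *scheme* is a payment H(x, y) such that H(x) = H(x, ·) is λ-integrable for each x. It *elicits* the question if, for every f ∈ ℱ, correct answers exist and are exactly the maximizers of ∫ H(x) f dλ.

Two further definitions are needed. A question is *well posed* if every f ∈ ℱ has a correct answer and the following holds: whenever f_n → f in L^∞, with x_n correct for f_n ∈ ℱ and x correct for f ∈ ℱ, the statement of x_n converges to that of x. In particular, all correct answers for one density carry the same statement.

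The scheme H has *price form* on V ⊂ X if the cells of each x ∈ V can be numbered, and functions A_j: V → ℝ and B_j: Y → ℝ found, so that:

**(P1)** For each x ∈ V,

H(x, y) = min_j [A_j(x) + B_j(y)] for almost every y,

and on E_j(x) the minimum is attained at j alone.

**(P2)** For x, x′ ∈ V, r(x)·A(x′) ≤ r(x)·A(x). The inequality is strict if E_j(x) = E_j(x′) for all j and r(x) ≠ r(x′).

Condition (P2) says that A is a proper scoring rule for the stated probabilities. Writing δ = A(x′) − A(x), condition (P1) gives

(1) H(x′) − H(x) ≤ δ_j on E_j(x), strictly on E_j(x) ∖ E_j(x′);

(2) δ_j < δ_i whenever i ≠ j and E_i(x) overlaps E_j(x′).

A *pairing* of x with x′ is a bijection between their cells under which corresponding cells overlap. By (2), under (P1) only the identity can be a pairing.

In Steps 1 to 5, H is assumed to elicit the question. Step 1 uses Thomson's device of concentrating the density where a difference of payments is extreme.

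**Step 1.** *For answers x and x′, put Δ = H(x′) − H(x). Let s_i be the essential supremum of Δ on E_i(x), and t_j its essential infimum on E_j(x′). These numbers are finite, and*

(3) r(x)·s ≤ 0 ≤ r(x′)·t.

*Proof:* Choose real numbers c_i < s_i and let C_i = {y ∈ E_i(x): Δ(y) > c_i}. For 0 < η < 1, x is correct for the density

Σ_i r_i(x) [(1 − η) q_{C_i} + η q_{E_i(x)}].

The expectation of Δ under it is therefore at most zero. Letting η → 0 gives r(x)·c ≤ 0. Since each s_i > −∞, the vector s is finite and r(x)·s ≤ 0. Exchanging x and x′ gives the other half. ∎

We shall often use the fact that t_j ≤ Δ ≤ s_i on E_i(x) ∩ E_j(x′).

**Step 2.** *The question is well posed.*

*Proof:* Take f_n, x_n, f and x as in the definition, and let

R(g) = max_z ∫ [H(z) − H(x)] g dλ.

This function is non-negative, finite, convex and lower semicontinuous on ℱ. Since ℱ is an open convex subset of a closed hyperplane of the Banach space L^∞, R is continuous. Thus R(f_n) → R(f) = 0.

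Suppose that, along a subsequence, some cell of x_n meets two fixed cells E_i(x) and E_l(x) in sets C_n and C′_n whose measures stay away from zero. Put w_n = c(q_{C_n} − q_{C′_n}), with a fixed c > 0 so small that |w_n| ≤ (ess inf f)/3.

The function w_n has integral zero and vanishes outside one cell of x_n. Hence x_n is correct for both f_n + w_n and f_n − w_n, and

R(f_n + w_n) + R(f_n − w_n) = 2R(f_n) → 0.

So R(f_n + w_n) → 0.

A further subsequence of w_n converges weakly in L² to some w. Being uniformly bounded, it converges against every integrable function. Therefore f + w ∈ ℱ and, for every z,

∫ [H(z) − H(x)] (f + w) dλ ≤ lim R(f_n + w_n) = 0.

Thus x is a best answer for f + w. But (f + w)(E_i(x)) = r_i(x) + c, so x is not correct, a contradiction.

Consequently each cell of x_n lies in a single cell of x, up to a set whose measure tends to zero. Both partitions have k cells and those of x are non-null, so for large n this correspondence is a bijection. The cells converge, and so do the probabilities f_n(E_j(x_n)). ∎

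Now fix an answer x⁰, with cells E_i⁰ and probabilities p⁰. The scheme may jump near x⁰. The next step inserts the payment functions that are missing at its jumps.

Let G(g) = max_x ∫ H(x) g dλ. For p in the open simplex, put

f_p = Σ_i p_i q_{E_i⁰} and γ(p) = G(f_p).

For integrable h, let m(h) ∈ ℝ^k be the vector of its means over the cells E_i⁰, so that ∫ h f_p dλ = m(h)·p. The function γ is convex. Its subdifferential ∂γ(p) is the set of a ∈ ℝ^k with a·p′ ≤ γ(p′) for all p′ and equality at p.

Let U be a small closed ball about p⁰ in the open simplex. By Step 2, each p ∈ U has a unique correct statement (E_j(p), r_j(p)) for f_p. Numbered so as to be close to that of x⁰, it is continuous in p. Define

M(p)_{ij} = λ(E_i⁰ ∩ E_j(p)) / λ(E_i⁰).

Then M(p⁰) = I and M(p)**1** = **1**. Take U so small that |M(p)⁻¹ − I| ≤ 1/2, and that E_j(p) overlaps E_j(p′), for all p, p′ ∈ U and all j.

The function γ is strictly convex on U. Indeed, if it were affine on a segment [p′, p″] with midpoint p, a best answer for f_p would be best, hence correct, at both ends. This gives p′M(p) = p″M(p), and so p′ = p″.

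For a ∈ ℝ^k, the maximizer p(a) of a·p − γ(p) over U is therefore unique and continuous in a. It does not change when a multiple of **1** is added to a.

Say that an integrable function h *supports at p* if ∫ h g dλ ≤ G(g) for all g ∈ ℱ, with equality at f_p.

**Step 3.** *(a) Suppose that h and h′, each up to an additive constant, support at p and p′ in U. Define s and t as in Step 1 from h′ − h and the cells E_j(p), E_j(p′). Put d = M(p)⁻¹[m(h′) − m(h)]. For every ε > 0, if |p − p′| is below a bound depending only on ε, then*

(4) |s − d| ≤ ε|d| and |t − d| ≤ ε|d|.

*(b) If p(a) is interior to U, there is exactly one function h_a with m(h_a) = a that supports at p(a) up to an additive constant.*

*Proof:* (a) Let h − c support at p. Consider the convex set of densities g for which the statement at p is correct. On this set, G(g) − ∫ (h − c) g dλ is affine and non-negative, and it vanishes at f_p. Whenever the set contains g, it contains f_p − η(g − f_p) for small η > 0. So the function vanishes on the whole set.

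The same holds for h′ − c′ at p′. The proof of Step 1 then gives

r(p)·s ≤ c′ − c ≤ r(p′)·t.

Corresponding cells overlap, so s ≥ t coordinatewise. Moreover,

r(p)·(s − t) ≤ [r(p′) − r(p)]·t.

Hence |s − t| = o(1)|t|, where o(1) tends to zero with |p − p′|, uniformly on U.

It follows that |h′ − h| ≤ (1 + o(1))|t| on Y. Outside a set of measure o(1), the function h′ − h is within o(1)|t| of Σ_j t_j 1_{E_j(p)}. Taking means over the cells E_i⁰ gives

|m(h′) − m(h) − M(p)t| = o(1)|t|.

So |d − t| = o(1)|t|, and (4) follows.

(b) Uniqueness follows from (4) with p = p′ and d = 0.

For existence, put p = p(a). Subtracting a multiple of **1** from a gives an element of ∂γ(p). It is therefore enough to realize each element of ∂γ(p) as m(h), with h supporting at p.

The vectors so realized form a convex set. Also, ∂γ(p) is the convex hull of the limits of gradients of γ at points of differentiability p_n → p [15, Theorem 25.6]. So it suffices to realize such a limit.

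The gradient at p_n is m(H(x_n)), where x_n is correct for f_{p_n}. If x is correct for f_p, then (4) shows that H(x_n) − H(x) is bounded in L^∞ for large n. As in Step 2, a subsequence converges weakly, say to h − H(x). Then ∫ h g dλ ≤ G(g) for all g, and m(h) is the required limit. As this limit belongs to ∂γ(p), h supports at p. ∎

Put Q = ∂γ(p⁰) + ℝ**1**. This set is convex, it is compact modulo **1**, and p(a) = p⁰ on it. Let O be the set of points at distance less than η from Q, with η so small that p(a) is interior to U throughout O. The set O is open and convex. Write E_j(a) and M(a) for E_j(p(a)) and M(p(a)).

**Step 4.** *There is a C¹ map A: O → ℝ^k with derivative M(a)⁻¹. It is a diffeomorphism onto its image, which contains a set W consisting of all points at less than some fixed positive distance from Q.*

*Proof:* Fix a₀ ∈ O and j. We first find a non-null set that stays in cell j for all a near a₀.

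Let a₁ = a₀ + εM(a₀)e_j, and let |a − a₀| < ε/8. Apply (4) to h = h_{a₁} and h′ = h_a. As ε → 0,

|d + εe_j| ≤ 3ε/16 + o(ε).

So, for a small fixed ε, we have s_j < −ε/2 < t_i for every i ≠ j. Then E_j(a₁) cannot overlap E_i(a). The set C = E_j(a₁) is therefore contained in E_j(a) for all these a.

For a and a′ in this ball, h_{a′} − h_a lies between the corresponding t_j and s_j on C. By (4), the mean of h_a over C is differentiable in a, and its gradient is row j of M(a)⁻¹.

Each row of M⁻¹ is thus continuous and locally a gradient. Since O is convex, it is a gradient on O. This defines A up to a constant.

On Q we have M = I, so the constant can be chosen to make A the identity on Q. Also A(a + c**1**) = A(a) + c**1**. The bound |M⁻¹ − I| ≤ 1/2 on the convex set O makes A injective, and hence a diffeomorphism onto an open set. This set contains Q, and compactness modulo **1** provides W. ∎

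**Step 5.** *H has price form on a neighborhood of x⁰.*

*Proof:* Let O′ = A⁻¹(W). We claim that, for a, a′ ∈ O′,

(5) h_{a′} − h_a ≤ A_j(a′) − A_j(a) on E_j(a).

Put δ = A(a′) − A(a). Since W is convex, we may define a_n = A⁻¹(A(a) + nδ/N) for n = 0, …, N. These points lie on a C¹ path with velocity Mδ. By (4), the vectors s and t of the pair (a_n, a_{n+1}) both equal δ/N + o(1/N), uniformly in n.

For large N, therefore, E_i(a_n) does not overlap E_l(a_{n+1}) when δ_l > δ_i. Almost every point of E_j(a) thus visits only cells i with δ_i ≤ δ_j. At such a point each of the N increments of h is at most δ_j/N + o(1/N). Summing and letting N → ∞ proves (5).

Let B_j be the essential supremum of the family of functions h_a − A_j(a), a ∈ O′. It is finite by (5), since the differences A_i − A_j are bounded on O′. Again by (5), it equals h_a − A_j(a) on E_j(a). Hence

h_a = min_j [A_j(a) + B_j],

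and the minimum is attained at j on E_j(a).

Suppose that on a non-null set D ⊂ E_i(a) the minimum is also attained at another index. Put a′ = A⁻¹(A(a) + εe_i) for small ε > 0. At a′, the index i is not a minimizer on D, so E_i(a′) does not overlap D. As ε → 0 this contradicts the continuity of the cells. The minimizer is therefore unique.

We now return to the actual answers. Let x be close to x⁰, and number its cells accordingly. Its matrix M_x, defined like M(p), is close to I. So x is correct for f_p, where p = r(x)M_x⁻¹ is close to p⁰.

The function H(x) supports at p, and a = m(H(x)) belongs to ∂γ(p). By upper semicontinuity of the subdifferential [15, Corollary 24.5.1], a ∈ O′ when x is close enough to x⁰. Step 3(b) gives H(x) = h_a. Setting A(x) = A(a) yields (P1).

For two such answers, corresponding cells overlap. By (P1), the vector s of Step 1 is then A(x′) − A(x), and (3) is the inequality in (P2). If the cells coincide and equality holds, then x′ is a best answer whenever x is correct. Hence x′ is also correct, and r(x′) = r(x). ∎

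The converse uses an argument that is familiar from the study of local incentive constraints [1, 5].

**Step 6.** *If the question is well posed and H has price form near every answer, then H elicits the question.*

*Proof:* First let x and x′ lie in one set on which H has price form, with x correct for f. By (1) and (P2),

(6) ∫ [H(x′) − H(x)] f dλ ≤ r(x)·[A(x′) − A(x)] ≤ 0.

The left side is zero only if the two statements coincide.

Now let x′ be arbitrary. Choose f′ ∈ ℱ for which it is correct, and put f_τ = (1 − τ)f + τf′. By well-posedness and compactness of [0, 1], there are numbers 0 = τ₀ < … < τ_N = 1 and answers x = x₀, …, x_N = x′ with two properties. Each x_n is correct for f_{τ_n}, and consecutive answers lie in a common set on which H has price form.

The affine function

φ_n(τ) = ∫ [H(x_n) − H(x_{n+1})] f_τ dλ

satisfies φ_n(τ_n) ≥ 0 ≥ φ_n(τ_{n+1}). It is thus non-increasing, and φ_n(0) ≥ φ_n(τ_n) ≥ 0. Summing over n shows that x is at least as good as x′ under f. A tie requires φ_n(τ_n) = 0 for all n. All the statements then coincide, and x′ is correct for f. ∎

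The six steps prove:

**Proposition 1.** *A scheme H elicits a question with k cells on ℱ if and only if the question is well posed and every answer has a neighborhood on which H satisfies (P1) and (P2).*

**Remark.** The function c(r) = sup_{x′∈V} r·A(x′) is convex. By (P2), r(x) maximizes the profit r·A(x) − c(r) over probability vectors. By (P1), f(E_j(x)) is the demand for j when outcome y pays A_j(x) + B_j(y) for choosing j. Correct answers are thus the equilibria of the market described in the Introduction.

## II. The case of prescribed probabilities

Suppose now that every statement has the same probabilities r_1, …, r_k, so that the manager supplies only the events. Only numberings that give cell j the probability r_j are used. We show that a single price form then holds on all of X.

Write ‖f − f′‖ = sup_E |f(E) − f′(E)| and r_* = min_j r_j. For a set S of indices, write r(S) = Σ_{j∈S} r_j and E_S = ⋃_{j∈S} E_j. Let 3ρ be the smallest non-zero value of |r(S) − r(T)|, so that 3ρ ≤ r_*.

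A *state* is a pair (f, x) with f ∈ ℱ and x correct for f. Two states are *adjacent* if ‖f − f′‖ < ρ. In Steps 7 to 10, H elicits the question.

**Step 7.** *The answers of adjacent states (f, x) and (f′, x′) have exactly one pairing, and it preserves probabilities. With the cells numbered accordingly, there is a vector δ with r·δ = 0 for which (2) holds and*

(7) H(x′) − H(x) ≤ δ_j on E_j(x), and H(x′) − H(x) ≥ δ_j on E_j(x′);

(8) f(E_j(x) ∖ E_j(x′)) ≤ ‖f − f′‖.

*Proof:* Put E_{ij} = E_i(x) ∩ E_j(x′). Say that a non-negative matrix π *couples* x with x′ if both its margins are r and π_{ij} > 0 only where E_{ij} is non-null. In that case (3) gives

Σ π_{ij}(s_i − t_j) = r·s − r·t ≤ 0,

and every term on the left is non-negative. Hence

(9) r·s = 0, and H(x′) − H(x) = s_i = t_j on E_{ij} whenever π_{ij} > 0.

For a set S of cells of x, let T be the set of cells of x′ that overlap one of them. Then

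r(S) = f(E_S(x)) ≤ f(E_T(x′)) < r(T) + ρ,

so r(S) ≤ r(T). By the supply-demand theorem [11], these inequalities are sufficient for a coupling π to exist.

We claim that if π_{ij} > 0, l ≠ i and E_{lj} is non-null, then s_l > t_j. Suppose instead that s_l = t_j. Then H(x′) − H(x) equals t_j on both E_{ij} and E_{lj}. Let z be correct for

f_ε = f + ε(q_{E_l(x)} − q_{E_i(x)}).

By Step 2, for small ε > 0 its cells can be numbered so that E_b(z) overlaps every non-null set E_{bc}. Then the diagonal matrix with entries r_b couples x with z, and π couples z with x′.

Let d_b be the essential supremum of H(z) − H(x) on E_b(x). By (9), r·d = 0, and d_b is the value of H(z) − H(x) on E_b(x) ∩ E_b(z). Since x is not correct for f_ε,

(10) 0 < ∫ [H(z) − H(x)] f_ε dλ ≤ ε(d_l − d_i).

On E_{ij} ∩ E_i(z), the function H(x′) − H(z) equals t_j − d_i. By (9) applied to z and x′, this is its essential infimum on E_j(x′). Yet it takes the smaller value t_j − d_l on the non-null set E_{lj} ∩ E_l(z). This proves the claim.

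By the claim and (9), each column of π has exactly one positive entry. No row is zero, so π defines a pairing that preserves probabilities. Number the cells by it and put δ = s = t. This gives (7), and the claim gives (2), which excludes any other pairing.

Finally let S = {i: δ_i ≥ δ_j}. By (2), E_S(x′) ⊂ E_S(x), and the difference of these sets contains E_j(x) ∖ E_j(x′). The f-measure of the difference is

r(S) − f(E_S(x′)) = f′(E_S(x′)) − f(E_S(x′)) ≤ ‖f − f′‖.

This proves (8). ∎

**Step 8.** *The cells of all answers can be numbered, and vectors A(x) with r·A(x) = 0 chosen, so that for all adjacent states the pairing is the identity and δ = A(x′) − A(x).*

*Proof:* Along a chain of adjacent states, compose the pairings and add the vectors δ over corresponding cells. Call a closed chain trivial if the result is the identity and the zero vector.

Take three mutually adjacent states, and number the last two by the first. By (8), their three cells numbered j have an intersection of f-measure at least r_j − 2ρ > 0. So the pairings agree. Evaluating (7) on this intersection shows that the vectors δ add. Every triangle is therefore trivial.

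Take any closed chain (f_n, x_n), n = 0, …, N. Form the grid of densities

(1 − l/L)f_n + (l/L)f₀, l = 0, …, L.

Attach the given answers to the row l = 0. Attach x₀ to the row l = L and to the columns n = 0 and n = N, and arbitrary correct answers elsewhere. For large L, the four corners of each small square are mutually adjacent. All squares are then trivial, so successive rows give the same result. The last row is trivial, and hence so is the first.

Now carry the numbering of one fixed state, and the vector 0, along chains to every other state. Such chains exist because ℱ is convex, and the result does not depend on the chain. It depends only on the answer, since the densities for which a given answer is correct form a convex set. ∎

The next step describes what happens when mass is added inside one cell. Fix θ = ρr_*/2, so that 2θ < ρ and 4θ < r_*².

**Step 9.** *Let (f, x) be a state and i an index. Let Z be the set of answers that are correct for some (1 − θ)f + θq, where q is a bounded density vanishing outside E_i(x).*

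*(a) For each such q and corresponding z, the largest coordinate of A(z) − A(x) is the i-th, and q(E_i(z)) > 0.*

*(b) The functions H(z) − H(x), z ∈ Z, form a totally bounded subset of L^∞.*

*Proof:* (a) Let l maximize the coordinates of A(z) − A(x). By (2), E_l(z) ⊂ E_l(x), so f(E_l(z)) ≤ r_l. Correctness of z then requires q(E_l(z)) ≥ r_l > 0. Since q vanishes outside E_i(x), we have l = i.

(b) Put q₀ = f·1_{E_i(x)}/r_i, and let z₀ be correct for (1 − 2θ)f + 2θq₀. This state is adjacent to (f, x) and to all the states defining Z.

Let z ∈ Z, and let l minimize the coordinates of A(z) − A(z₀). By (2), E_l(z₀) ⊂ E_l(z), so

f(E_l(z₀)) ≤ r_l/(1 − θ).

If l ≠ i, then (8) gives q₀(E_l(z₀)) ≤ 2θ/r_*. Correctness of z₀ would imply

r_l ≤ (1 − 2θ)r_l/(1 − θ) + 4θ²/r_* ≤ r_l − θr_* + 4θ²/r_* < r_l.

So l = i. As r·[A(z) − A(z₀)] = 0, this gives A_i(z) ≤ A_i(z₀).

By (a), all coordinates of A(z) − A(x) are thus bounded above on Z. Their r-weighted sum is zero, so A is bounded on Z. Any two of the states defining Z are adjacent, and (7) gives

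‖H(z) − H(z′)‖_∞ ≤ |A(z) − A(z′)|.

Total boundedness follows. ∎

**Step 10.** *H has price form on X, and no difference B_i − B_j with i ≠ j is constant on a non-null set.*

*Proof:* Put u_j(x) = H(x) − A_j(x). We first show that, for all answers x and x′,

(11) u_j(x′) ≤ u_j(x) on E_j(x).

For adjacent states this is (7). The idea is to pull two arbitrary states together while preserving a violation.

Suppose that u_j(x′) − u_j(x) ≥ 2η > 0 on a non-null set C ⊂ E_j(x). Choose states (f, x) and (f′, x′), and N with (1 − θ)^N < ρ.

Shrink C, keeping it non-null, so that it lies in one cell E_i(x′). Let Z be the set of Step 9 for (f′, x′) and i. Using a finite net from Step 9(b), shrink C again so that every H(z′) − H(x′), z′ ∈ Z, has essential oscillation at most η/N on C.

Let z and z′ be correct for (1 − θ)f + θq_C and (1 − θ)f′ + θq_C, respectively. By Step 9(a), both C ∩ E_j(z) and C ∩ E_i(z′) are non-null. On the first set, (7) gives u_j(z) = u_j(x). On the second,

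H(z′) − H(x′) = A_i(z′) − A_i(x′) ≥ A_j(z′) − A_j(x′).

By the bound on the oscillation, u_j(z′) ≥ u_j(x′) − η/N on all of C.

The new states therefore violate (11) on C ∩ E_j(z), by a margin that has fallen by at most η/N. The distance between their densities has been multiplied by 1 − θ. After N repetitions we have adjacent states violating (11) by at least η, which is impossible.

Let B_j be the essential supremum of the family u_j(x), x ∈ X. By (11), B_j = u_j(x) on E_j(x). Now observe that

(12) every non-null set C overlaps all k cells of some answer.

Indeed, any answer that is correct for a density with f(C) > 1 − r_* will do. So B_j is finite almost everywhere, and H(x) = min_j [A_j(x) + B_j], with the minimum attained at j on E_j(x).

Suppose that on a non-null set D ⊂ E_l(x) the minimum is also attained at some i ≠ l. Move a small mass from E_i(x) to E_l(x), as in Step 7, and let z be correct for the new density. By (10), A_l rises by more than A_i, so l is no longer a minimizer on D. But E_l(z) overlaps D by Step 2, a contradiction. This proves (P1), and (P2) holds because r·A = 0.

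Finally, if B_i − B_j were constant on a non-null set C, then by (P1) no answer could have both its cells i and j overlapping C. This contradicts (12). ∎

Together with inequality (6), these steps prove:

**Proposition 2.** *Let the probabilities r be prescribed. A scheme H elicits the question on ℱ if and only if every f ∈ ℱ has a correct answer and, for a suitable numbering of the cells, there are functions A_j on X and B_j on Y such that, for every answer x,*

H(x, y) = min_j [A_j(x) + B_j(y)] a.e., and Σ_j r_j A_j(x) = 0,

*where E_j(x) is, up to a null set, the set on which j is the only minimizer. In that case no B_i − B_j with i ≠ j is constant on a non-null set.*

**Remark.** Every B with this last property and with min_j B_j integrable occurs. This is the classical duality for transport to finitely many destinations; see [2] for quadratic costs.

To see it, take as answers the vectors a with r·a = 0 whose k cells are non-null. The function ∫ min_j [a_j + B_j] f dλ is concave and differentiable in a, with partial derivatives f(E_j(a)). It tends to −∞ along every ray of the hyperplane r·a = 0. It therefore has a maximum on that hyperplane, and there f(E_j(a)) = r_j.

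The manager's expected payment is then the least cost of sending outcomes to k destinations in the proportions r, when sending y to j costs B_j(y).

## III. Properties of the elicitation schemes

### 1) The two classical cases

If all answers have the same partition, Proposition 1 and the chains of Step 6 show that H(x′) − H(x) is constant on each cell. Up to a function of y, H is then a strictly proper scoring rule for the cells, as in Savage [16].

Now let Y = ℝ₊, with λ equivalent to Lebesgue measure. Let the answer x > 0 state that {y ≤ x} has probability r. Proposition 2 gives

H(x, y) = A₁(x) + B₁(y) for y ≤ x, and H(x, y) = A₂(x) + B₂(y) for y > x,

with rA₁ + (1 − r)A₂ = 0. The difference B₂ − B₁ exceeds A₁(x) − A₂(x) below x and falls short of it above x. It therefore agrees almost everywhere with a strictly decreasing function. This is the strict case of Thomson's proposition [18].

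### 2) Proposition 1 cannot be made global

Let Y consist of five disjoint copies Y₁, Y₂, Y₃, Z₊, Z₋ of the interval (0, 1), with λ uniform. The answers are the points r of the open simplex of ℝ³. Put

c(r) = r₂² + r₃² − ½ r₂(r₃ − ½)², A_j(r) = c(r) + ∇c(r)·(e_j − r).

In the coordinates (r₂, r₃), the Hessian of c has diagonal entries 2 and 2 − r₂, and off-diagonal entry ½ − r₃. So c is strictly convex and (P2) holds. Let

D(r) = A₁(r) − A₂(r) = ½(r₃ − ½)² − 2r₂.

Call Z₊ active when r₃ ≥ ½, and Z₋ active otherwise. The answer r assigns the probabilities r_j to the following cells:

- E₃ is Y₃.
- E₂ is Y₂ together with the points y < D(r) of the active copy.
- E₁ is the rest.

The payment is A₂(r) + y on the part of E₂ in the active copy. Elsewhere it is A_j(r) on E_j.

Near any r, (P1) holds with B_j = 0 on Y_j, B₁ = 0 on Z₊ ∪ Z₋, B₂(y) = y on the active copy, and a large constant in all other cases. Near r₃ = ½ we have D < 0, so either copy may be treated as active.

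An answer is correct when r₃ = f(Y₃) and r₂ = f(E₂(r)). The right side of the second equation is continuous and non-increasing in r₂, with values in [f(Y₂), 1 − r₃ − f(Y₁)]. So there is exactly one solution, and it varies continuously with f. By Proposition 1, the scheme elicits the question.

Now take two answers with r₂ = 1/100, one with r₃ = 1/4 and the other with r₃ = 3/4. Both have D > 0, and their active copies differ. They admit two pairings: the identity, and the exchange of cells 1 and 2. By (2), no price form covers both answers.

### 3) Schemes with the shortest messages

So far every correct answer has been required to be a best answer. For schemes with messages of minimal dimension, this requirement follows from weaker ones. The conclusion resembles Jordan's theorem on the competitive allocation process [12]. Counting the codimension of level sets is a standard method [10, 13].

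**Proposition 3.** *Let X ⊂ ℝ^n, with each answer carrying a statement with k cells. Suppose that each f ∈ ℱ has a unique best answer x(f), that x(f) is correct for f, and that x(·) is continuous on every finite-dimensional affine section of ℱ. Then n ≥ k − 1. If n = k − 1, then H elicits the question formed by the answers x(f), f ∈ ℱ. Proposition 1 applies to that question, and so does Proposition 2 if the probabilities are prescribed.*

*Proof:* Fix f and put x = x(f). Within the space of bounded functions with integral zero, let L be the set of v such that x(f + εv) = x for all small |ε|. The densities for which x is best form a convex set, so L is a linear subspace. By correctness, L is contained in

L₀ = {v: ∫_{E_j(x)} v dλ = 0 for all j},

which has codimension k − 1.

Take any subspace of dimension n + 1. By the Borsuk–Ulam theorem, a small sphere in it contains a point v with x(f + v) = x(f − v). This answer is best along the whole segment, so v ∈ L. Hence L has codimension at most n, and n ≥ k − 1.

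If n = k − 1, then L = L₀ at every f. Let x = x(f) be correct for g. The set of τ ∈ [0, 1] with x(f + τ(g − f)) = x contains 0. It is closed by continuity, and open because g − f ∈ L₀. So x(g) = x. ∎

### 4) Questionnaires with two targets

Thomson cautions that incentives need not survive when questions are combined. Proposition 1 yields a restriction on how the questions may depend on each other.

Let Y = ℝ, with λ equivalent to Lebesgue measure. Let X be an open set of pairs of targets x₁ < x₂. The answer x states that F(x_i) = Λ_i(x), where F is the distribution function, the Λ_i are continuous, and 0 < Λ₁ < Λ₂ < 1.

**Proposition 4.** *If this question is elicited by some scheme, then near each answer there are strictly increasing functions g₁ and g₂ such that*

∫_{x₁}^{x₁′} [Λ₁(u, x₂′) − Λ₁(u, x₂)] dg₁(u) = ∫_{x₂}^{x₂′} [Λ₂(x₁′, u) − Λ₂(x₁, u)] dg₂(u)

*for every nearby rectangle whose coordinates x_i < x_i′ are continuity points of g_i.*

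*Proof:* Work in a small rectangle on which H has price form. Since only the identity can be a pairing, the cells may be numbered from left to right. Put v_i = A_{i+1} − A_i.

By (2), v_i(x) < v_i(x′) whenever x_i < x_i′. Define g_i by holding the other coordinate of v_i fixed. Then g_i is strictly increasing, and v_i(x) = g_i(x_i) whenever g_i is continuous at x_i.

Since r(x)·A(x′) = A₃(x′) − Λ(x)·v(x′), condition (P2) gives

Λ(x′)·[v(x′) − v(x)] ≤ A₃(x′) − A₃(x) ≤ Λ(x)·[v(x′) − v(x)].

Sum these inequalities around the rectangle, subdividing at continuity points, and let the mesh tend to zero. The integral of Λ₁dg₁ + Λ₂dg₂ around the rectangle vanishes, which is the stated identity. ∎

In particular, the center cannot hold the first probability fixed while making the second strictly increasing, or strictly decreasing, in the first target.

### 5) Plans for several goods

The last two items use the following consequence of Proposition 2:

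(13) If {B_i − B_j < c} and its complement are both non-null, this set is a limit in measure of cells E_i(x), x ∈ X.

To prove it, start from two cells, with prices a_i = 0 and a_j = c. Introduce the other indices one at a time. Ties are null, so the measure of the new cell varies continuously from 1 to 0 as its price rises. It can be made positive, arbitrarily small, and smaller than the measure of every existing cell. We obtain prices a with k non-null cells, and with E_i(a) as close to the given set as desired.

Choose f ∈ ℱ giving these cells the probabilities r, and let x be correct for f. Put δ = a − A(x). The function min_l [a_l + B_l] − H(x) is at most δ_l on E_l(x) and at least δ_l on E_l(a). Both bounds have expectation r·δ, so both are equalities. Hence E_l(x) = E_l(a) for all l, which proves (13).

Now let Y = (0, ∞)^n, with λ equivalent to Lebesgue measure, and number the cells 0, …, k − 1. The center wants a plan z that is fulfilled in every good with probability r₀.

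**Proposition 5.** *Let the probabilities be prescribed, with r₀ > ½. Suppose that cell 0 of each answer is an orthant {y ≥ z}, that every strictly positive z occurs, and that H elicits the question. Then k ≥ n + 1. If k = n + 1, then, after the other cells are renumbered,*

H(x, y) = b(y) + Σ_{i=1}^n r_i v_i(x) − max_i [v_i(x) − g_i(y_i)]⁺ a.e.,

*where each g_i is strictly increasing and the plan of x satisfies g_i(z_i−) ≤ v_i(x) ≤ g_i(z_i+).*

*Proof:* Put D_i = B_i − B₀ and v_i = A₀ − A_i. Cell 0 is the intersection of the sets {D_i > v_i(x)}.

A non-null limit in measure of orthants is an orthant. By (13), every non-null set {D_i > c} is therefore an orthant, with corner in [0, ∞)^n. For fixed i these corners are totally ordered coordinatewise; call them chain i. Each plan is the coordinatewise maximum of one corner from each chain.

Fix a good l. Consider the plan with z_l = N and all other coordinates 1/N. Some chain has a corner whose l-th coordinate is N and whose other coordinates are at most 1/N. One chain does this for infinitely many integers N. Every corner of that chain lies below these corners for large N, so the chain lies on axis l.

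Each chain contains a non-zero corner, since D_i is not constant. Different goods thus need different chains, and k − 1 ≥ n.

If k − 1 = n, we may assume that chain i lies on axis i. Then D_i = g_i(y_i) with g_i non-decreasing. It is strictly increasing because D_i is constant on no non-null set. Finally, r·A = 0 gives A₀ = Σ_{i≥1} r_i v_i. The formula follows with b = B₀, and the condition on z follows from the description of cell 0. ∎

With the fewest possible events, then, the manager must be rewarded for each planned quantity and penalized only for his worst shortfall. The number r_i is the probability that good i is that bottleneck. For g_i = log, the penalty depends on the smallest ratio of output to plan.

### 6) Convex cells and multivariate quantiles

**Proposition 6.** *Let Y = ℝ^n, with λ equivalent to Lebesgue measure. Let the probabilities be prescribed and all cells be convex. If H elicits the question, then either all cells are bounded by hyperplanes of one fixed direction, or there are distinct points u_j ∈ ℝ^n such that*

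H(x, y) = b(y) − max_j [u_j·y − A_j(x)] a.e., with r·A(x) = 0,

*and E_j(x) is the set on which j attains the maximum.*

*Proof:* A limit in measure of convex sets is convex up to a null set: pass to a subsequence converging almost everywhere and take the lower limit. By (13), each non-trivial set {B_i − B_j < c} and its complement are both convex. They are therefore half-spaces.

For fixed i and j these half-spaces are nested, hence parallel. So

B_i(y) − B_j(y) = g_{ij}(w_{ij}·y),

with w_{ij} ≠ 0 and g_{ij} strictly increasing. If all the w_{ij} are parallel, the first alternative holds.

Otherwise, fix i and j. Some w_{il} is not parallel to w_{ij}, or else all the differences would depend on w_{ij}·y alone. The identity

B_i − B_j = (B_i − B_l) − (B_j − B_l)

shows that w_{jl} is not parallel to w_{ij} either. Differentiate this identity, in the sense of distributions, in one direction orthogonal to w_{il} and in another orthogonal to w_{jl}. Choose both directions not orthogonal to w_{ij}. The right side vanishes, so g″_{ij} = 0.

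All the differences are thus affine and non-constant. Hence B_j(y) = b(y) − u_j·y plus a constant, with distinct u_j. The constants can be absorbed into A and b. ∎

In the second case, the map sending E_j(x) to u_j is the gradient of a convex function. When x is correct, it carries the manager's distribution to the one with mass r_j at u_j. This is the vector rank of Chernozhukov, Galichon, Hallin and Henry [6], taken with a finite reference distribution. Apart from parallel cuts, these are therefore the only elicitable partitions of ℝ^n into convex cells of prescribed probabilities.

**Remark.** The results concern strict elicitation with a fixed number of events. They do not describe schemes in which a longer message selects among several correct statements. Some such limit is needed, since a center that elicits the whole density can compute any statement from it.
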